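\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}

\title{Short Proofs for Hypothesis Testing under Maximal Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trade-off between maximal leakage and the type-II error exponent, introduced by Liao, Sankar, Calmon and Tan, is revisited. Their main theorem, which gives the optimal mechanism for binary data at every leakage level, is derived from a bound on the trace of the mechanism, without describing the feasible polytope or listing its vertices. Their high privacy theorem for larger alphabets is reduced to two scalar inequalities, with no preliminary analysis of an optimizer. The cases of equality then give the structure of the optimal mechanisms.
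\end{abstract}

\section{Introduction}
Respondents who randomize their data before release gain privacy, but they also weaken any test that is later run on the data. Designing the randomizing mechanism means retaining as much of the power of the test as a given leakage budget allows.

In \cite{Liao}, Liao \textit{et al.} study this privacy-utility trade-off (PUT) for the maximal leakage (ML) of Issa \textit{et al.} \cite{Issa}. Their main result \cite[Thm.~2]{Liao} solves the problem for binary sources. Its proof identifies the feasible region as a hexagon, applies the extreme point principle, and examines the six vertices. For larger alphabets they solve a quadratic approximation \cite[Thm.~3]{Liao}. That proof is longer: it constrains the entries of each column of an optimizer, reduces the number of nonconstant columns to two, and optimizes the remaining parameters. We know of no other proofs of these theorems. Related designs have since been obtained for linear costs \cite{Wu}, for pointwise ML \cite{Grosse}, and for total variation constraints \cite{Ghazi}.

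We prove each theorem by bounding the utility of an arbitrary feasible mechanism directly. For binary sources, the budget bounds the sum of the two crossover probabilities from below, and it is best to place that whole sum on one input. Convexity and the symmetry between outputs are used here as in \cite{Liao}; what is removed is the analysis of the polytope. For larger alphabets the saving is greater, since the three stages above are replaced by one estimate on two averages of the rows.

The tools are known. The trace bound is a special case of \cite[Thm.~3]{Makur}. Passing to two averaged rows is the classical argument behind Dobrushin's contraction coefficient \cite{Dobrushin}, which Diaz \textit{et al.} \cite{Diaz} relate to ML. The last estimate is the usual comparison of triangular discrimination with $\ell_1$ distance (see \cite{Topsoe}). Each is proved below where it is used.

\textbf{Notation:} Distributions are row vectors, and logarithms have base $2$. The relative entropy is $D$, and
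\[
d(x\|y)=x\log\frac{x}{y}+(1-x)\log\frac{1-x}{1-y}.
\]
The indicator column of a set $\mathcal{I}$ is $\one_{\mathcal{I}}$, and $\one$ is the all-ones column. Terms of the form $0/0$ or $0\log(0/y)$ are zero.

\section{Problem Formulation}
The data are i.i.d.\ on $\{1,\ldots,M\}$ with distribution $\bp_1$ or $\bp_2$. As in \cite{Liao}, these are distinct and have full support. Each entry passes independently through a \textit{mechanism}, that is, an $M\times M$ row-stochastic matrix $\bW$. The best type-II error exponent for the released data is $D(\bp_1\bW\|\bp_2\bW)$ \cite[Chap.~11]{Cover}, and the ML of the mechanism is $\log\sum_j\max_iW_{ij}$ \cite{Issa}.

\subsection{Privacy-Utility Trade-off}
Both theorems concern a budget of $l\in[0,1]$ bits, which for $M=2$ is the whole range. Put $t=2^l-1\in[0,1]$, and call $\bW$ \textit{feasible} if
\begin{equation}\label{eq:budget}
\sum_{j=1}^M m_j\le 1+t,\qquad\text{where } m_j\triangleq\max_iW_{ij}.
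\end{equation}
The PUT problem is to maximize $D(\bp_1\bW\|\bp_2\bW)$ over feasible $\bW$. The only facts that our proofs quote are that $D$ is jointly convex, nonnegative, and zero when its arguments agree \cite[Thms.~2.6.3 and 2.7.2]{Cover}.

\section{Trade-off for Binary Sources}
Let $M=2$ and $\bp_k=(1-p_k,\,p_k)$ for $k=1,2$. Define
\begin{align*}
\bZ_1&=\begin{bmatrix}t&1-t\\0&1\end{bmatrix},
& f_1&=d\big(t(1-p_1)\,\|\,t(1-p_2)\big),\\
\bZ_2&=\begin{bmatrix}1&0\\1-t&t\end{bmatrix},
& f_2&=d\big(tp_1\,\|\,tp_2\big).
\end{align*}
Writing $d(x\|y)=x\log\frac{x(1-y)}{y(1-x)}+\log\frac{1-x}{1-y}$ shows that $f_1$ and $f_2$ are the expressions in \cite[Eqs.~(6), (7)]{Liao}.

\begin{theorem}[{\cite[Thm.~2]{Liao}}]\label{thm:binary}
For every $l\in[0,1]$, the largest error exponent of a feasible binary mechanism is $\max\{f_1,f_2\}$. Whenever $f_k$ equals this maximum, both $\bZ_k$ and the matrix obtained by exchanging its columns are optimal.
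\end{theorem}

The proof is in Appendix~\ref{app:binary} and consists of two moves, neither of which lowers the utility. First, all of the crossover probability is shifted to a suitably chosen input. Second, that probability is reduced until the budget is exhausted. The first move already creates a zero entry, which explains why one output of the optimal mechanism identifies its input.

\section{Trade-off for Arbitrary Alphabets}
\subsection{Euclidean Approximation in the High Privacy Regime}
For $M\ge3$, Liao \textit{et al.} replace the error exponent by
\begin{equation}\label{eq:Q}
Q(\bW,\bw_0)=\sum_{j=1}^M\frac{\big((\bp_1-\bp_2)\bW\big)_j^2}{2w_{0j}},
\end{equation}
where the reference distribution $\bw_0$ is close to the rows of $\bW$. Their statement does not specify $\bw_0$, and $Q$ is unbounded for $l>0$ if $\bw_0$ is unrestricted. Their proof reduces to mechanisms with two distinct rows and takes $\bw_0$ to be the mean of those rows.

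We allow every $\bw_0$ with $|W_{ij}-w_{0j}|\le w_{0j}$ for all $i,j$, or equivalently
\begin{equation}\label{eq:center}
m_j\le 2w_{0j}\quad\text{for all }j.
\end{equation}
This includes the choice made in \cite{Liao}. It also excludes no feasible mechanism, because $w_{0j}=m_j/\sum_km_k$ satisfies \eqref{eq:center} when $l\le1$. The other possible reading, in which $\bw_0$ is fixed in advance, is settled in Remark~\ref{rem:fixed}.

Let $\mathcal{I}_+=\{i:p_{1i}>p_{2i}\}$, and let $\mathcal{I}_-$ be its complement.

\begin{theorem}[{cf.\ \cite[Thm.~3]{Liao}}]\label{thm:eit}
For $M\ge3$ and $l\in[0,1]$, the maximum of $Q(\bW,\bw_0)$ subject to \eqref{eq:budget} and \eqref{eq:center} is
\begin{equation}\label{eq:value}
\frac{2^l-1}{2}\,\|\bp_1-\bp_2\|_1^2.
\end{equation}
For any $\epsilon_1,\ldots,\epsilon_{M-2}\ge0$ with sum $1-t$, it is attained by
\begin{align*}
\bW^*&=\begin{bmatrix}t\one_{\mathcal{I}_+}&t\one_{\mathcal{I}_-}&\epsilon_1\one&\cdots&\epsilon_{M-2}\one\end{bmatrix},\\
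\bw_0^*&=(t/2,\ t/2,\ \epsilon_1,\ldots,\epsilon_{M-2}).
\end{align*}
Conversely, on the rows with $p_{1i}\ne p_{2i}$, every column of an optimal mechanism is a multiple of $\one_{\mathcal{I}_+}$, $\one_{\mathcal{I}_-}$ or $\one$. The multipliers of these three kinds add up to $t$, $t$ and $1-t$, respectively.
\end{theorem}

The proof is in Appendix~\ref{app:eit}. It rests on two observations:
\begin{itemize}
\item[(i)] The objective sees $\bW$ only through the difference of two averages of its rows, and the budget keeps these within $\ell_1$ distance $2t$.
\item[(ii)] By \eqref{eq:center}, each quadratic term in \eqref{eq:Q} is bounded by a linear one.
\end{itemize}
The converse is the sense in which $\bW^*$ is unique. Literal uniqueness fails in general, since splitting a column and its entry of $\bw_0$ in the same proportions changes neither $Q$ nor the leakage.

\begin{remark}\label{rem:fixed}
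Fix $\bw_0$ with $0<w_{01}\le w_{02}\le\cdots\le w_{0M}$, and drop \eqref{eq:center}. Then $\bW^*$ still maximizes $Q$ over all feasible mechanisms, and the maximum is
\begin{equation}\label{eq:fixed}
\frac{t^2}{8}\,\|\bp_1-\bp_2\|_1^2\Big(\frac1{w_{01}}+\frac1{w_{02}}\Big).
\end{equation}
This equals \eqref{eq:value} when $w_{01}=w_{02}=t/2$. See Appendix~\ref{app:fixed}.
\end{remark}

\section{Concluding Remarks}
Both closed-form trade-offs of \cite{Liao} follow from direct upper bounds, and each bound uses the ML constraint once: through the trace for binary sources, and through the distance between two averaged rows for larger alphabets. Like the original, Theorem~\ref{thm:eit} concerns the approximation $Q$ rather than the exact exponent. The linear approximation of \cite{Liao} for the high utility regime is not treated here.

\appendix
\subsection{Proof of Theorem \ref{thm:binary}}\label{app:binary}
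\begin{proof}
Let $U(x,y)$ be the error exponent of
\[
\bW=\begin{bmatrix}1-x&x\\y&1-y\end{bmatrix},\qquad x,y\in[0,1].
\]
The function $U$ is convex and nonnegative. It vanishes at $(1,0)$ and $(0,1)$, where the rows of $\bW$ agree. Hence $U(\cdot,0)$ and $U(0,\cdot)$ are nonincreasing on $[0,1]$.

Let $\bW$ be feasible and put $r=x+y$. Exchanging the columns replaces $r$ by $2-r$ and preserves utility and leakage, so we may assume $r\le1$. The trace satisfies $2-r\le m_1+m_2\le1+t$, so $r\ge1-t$. Since $(x,y)$ lies between $(r,0)$ and $(0,r)$,
\begin{align*}
U(x,y)&\le\max\{U(r,0),\,U(0,r)\}\\
&\le\max\{U(1-t,0),\,U(0,1-t)\}.
\end{align*}
The last two terms are the exponents of $\bZ_1$ and $\bZ_2$, which are feasible because their column maxima are $t$ and $1$. Under $\bp_k$, the first output of $\bZ_1$ has probability $t(1-p_k)$ and the second output of $\bZ_2$ has probability $tp_k$. These exponents are therefore $f_1$ and $f_2$.
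\end{proof}

\subsection{Proof of Theorem \ref{thm:eit}}\label{app:eit}
\begin{proof}
Put $\tau=\frac12\|\bp_1-\bp_2\|_1$. Separating positive and negative parts gives $\bp_1-\bp_2=\tau(\mathbf{u}-\mathbf{v})$, where $\mathbf{u}$ and $\mathbf{v}$ are distributions with supports $\mathcal{I}_+$ and $\{i:p_{1i}<p_{2i}\}$. The distributions $\ba=\mathbf{u}\bW$ and $\bb=\mathbf{v}\bW$ are averages of rows of $\bW$, so $a_j,b_j\in[0,m_j]$. Thus, by \eqref{eq:budget},
\begin{equation}\label{eq:tv}
\sum_j|a_j-b_j|\le\sum_j(2m_j-a_j-b_j)\le2t.
\end{equation}
Also $|a_j-b_j|\le m_j\le2w_{0j}$, so
\begin{equation}\label{eq:chain}
Q=\tau^2\sum_j\frac{(a_j-b_j)^2}{2w_{0j}}\le\tau^2\sum_j|a_j-b_j|\le2t\tau^2,
\end{equation}
and $2t\tau^2$ is the value \eqref{eq:value}. The pair $(\bW^*,\bw_0^*)$ satisfies \eqref{eq:budget} and \eqref{eq:center}, since its column maxima are $t,t,\epsilon_1,\ldots,\epsilon_{M-2}$. It has $\ba-\bb=(t,-t,0,\ldots,0)$, so it attains the bound.

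For the converse, an optimal pair has equality throughout \eqref{eq:tv} and \eqref{eq:chain}. Equality in \eqref{eq:tv} gives $\max\{a_j,b_j\}=m_j$ and $\sum_jm_j=1+t$. Equality in \eqref{eq:chain} gives $|a_j-b_j|\in\{0,m_j\}$. Hence $(a_j,b_j)$ is $(m_j,0)$, $(0,m_j)$ or $(m_j,m_j)$. A positively weighted average of numbers in $[0,m_j]$ equals an endpoint only if all of them do, so the columns have the stated forms. Let $\alpha,\beta,\gamma$ be the sums of $m_j$ over the three kinds. Then $\alpha+\gamma=\beta+\gamma=1$ and $\alpha+\beta+\gamma=1+t$, so $\alpha=\beta=t$ and $\gamma=1-t$.
\end{proof}

\subsection{Proof of Remark \ref{rem:fixed}}\label{app:fixed}
\begin{proof}
Put $x_j=|a_j-b_j|$. The bound \eqref{eq:tv} does not involve $\bw_0$, so $\sum_jx_j\le2t$. Since the entries of $\ba-\bb$ sum to zero, each $x_j\le t$. Therefore
\begin{align*}
\sum_j\frac{x_j^2}{w_{0j}}
&\le t\Big(\frac{x_1}{w_{01}}+\frac{2t-x_1}{w_{02}}\Big)
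\le t^2\Big(\frac1{w_{01}}+\frac1{w_{02}}\Big),
\end{align*}
with equality for $\bW^*$. Multiplying by $\tau^2/2$ gives \eqref{eq:fixed}.
\end{proof}

\end{document}
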